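# A Matching Worst-Case Lower Bound for Hybrid Inexact BCD in Hyperspectral Super-Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Wai and Ma proposed hybrid inexact block coordinate descent (HiBCD) for coupled structured matrix factorization (CoSMF) in hyperspectral super-resolution. They bounded its smallest Frank-Wolfe (FW) gap over $K$ sweeps by $\mathcal O(K^{-1/2})$. Their analysis treats general smooth objectives, whereas the CoSMF objective is a quartic polynomial with one very small block. We show that this structure does not improve the rate, if the bound is to hold uniformly in the image size.

Our setting is box- and simplex-constrained CoSMF with two endmembers, any fixed number $M\ge49$ of bands, and spatial decimation by non-overlapping averaging. For each large $K$ we construct an image with $\mathcal O(K\log K)$ pixels and worst-case noise below any prescribed level. When HiBCD is started at the ground truth of this image, its per-pixel FW gap stays at $\Omega(K^{-1/2})$ for $K$ sweeps. The bound covers every combination of fast proximal gradient (FPG), FW and exact block updates, with the original step-size rules and any extrapolation weights in $[0,1]$. The numbers of inner updates are arbitrary, except that the number of FW abundance updates per sweep must be bounded. The same images separate the two update rules: a decrease in the objective that takes $K$ sweeps with FPG abundance updates takes $\Omega(K^{3/2})$ FW abundance updates.

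## 1 Introduction

Suppose that a low-rank matrix $X=AS$ is seen only through noisy versions of two decimations, $Y_{\rm M}\approx FX$ and $Y_{\rm H}\approx XG$. Coupled structured matrix factorization (CoSMF) estimates the factors by solving

$$
\min_{A\in\mathcal A,\ S\in\mathcal S}\ f(A,S):=\tfrac12\|Y_{\rm M}-FAS\|_F^2+\tfrac12\|Y_{\rm H}-ASG\|_F^2. \tag{1}
$$

In hyperspectral super-resolution (HSR), $Y_{\rm M}$ is a multispectral image and $Y_{\rm H}$ is a hyperspectral image [2], [3]. The columns of $A$ are the spectra of a few materials, called endmembers. The columns of $S$ hold their proportions, or abundances, in each of $L$ pixels. Thus $A$ is small while $L$ can exceed a million, and a useful iteration bound should not deteriorate with $L$.

Wu, Wai and Ma [1] tackle (1) by hybrid inexact block coordinate descent (HiBCD), which assigns to each factor either a fast proximal gradient (FPG) update or a Frank-Wolfe (FW) update. They prove that the smallest FW gap over $K$ sweeps is $\mathcal O(K^{-1/2})$. After a rescaling, their theorem bounds the gap per pixel independently of $L$.

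There is good reason to suspect that this rate is pessimistic for CoSMF. The standard examples on which descent methods attain the rate $K^{-1/2}$ are purpose-built smooth functions [4], [5]. In (1) the objective has degree four, and it becomes convex once the few entries of $A$ are fixed. Moreover, on any one semi-algebraic problem with compact constraints, standard proximal alternating schemes have trajectories of finite length [6], [7], which yields a rate of $\mathcal O(1/K)$. One may therefore hope for a better exponent, perhaps by using exact block minimization or a good starting point.

This paper makes two contributions. Both concern box- and simplex-constrained CoSMF with two endmembers, at least 49 bands, non-overlapping spatial averaging and small worst-case noise.

The first is a matching lower bound. Uniformly in $L$, the exponent $1/2$ cannot be improved for HiBCD with any assignment of the two update rules, or for exact block coordinate descent (BCD). This holds even when the scheme starts at the ground truth.

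The second concerns the choice of update rule. It is observed in [1] that FW updates of $S$ are cheaper than FPG updates but tend to need more sweeps. We prove that the loss can be polynomial. On the same image, a fixed decrease in the per-pixel objective takes $\mathcal O(\varepsilon^{-2})$ sweeps with FPG and $\Omega(\varepsilon^{-3})$ updates with FW.

The construction folds a valley of length about $1/\varepsilon$ and slope about $\varepsilon$ into a small ball of endmember spectra. It builds on three known ideas:

- Whitney's function that varies along a curve of critical points [8];
- Assouad's embedding of a snowflaked interval [9];
- the representation of functions by squared rectified ridge functions, due to Klusowski and Barron [10], following Barron [11].

The link to CoSMF is that minimizing over the abundance of a dark pixel produces such a ridge function. We show that the whole valley can be assembled from pixels in this way, with no loss of amplitude as $\varepsilon\to0$. We then show that every version of the scheme has to follow it.

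Sections 2 and 3 give the tools and the problem. Section 4 constructs the images, Section 5 states and proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-one vector, and $\mathbf e_j$ for a coordinate vector. Also, $x_+=\max\{x,0\}$, $a\wedge b=\min\{a,b\}$, and $[x]_0^1$ is the projection of $x$ onto $[0,1]$.

The letters $c,C$ denote positive constants that may change from line to line. In the construction and its analysis they depend only on the quantities $M,F,q,\sigma$ of Section 3.1. They never depend on $\varepsilon$, on the number of pixels, or on the choices made by the scheme. The symbol $o(\cdot)$ refers to $\varepsilon\to0$.

### 2.2 The Barron Norm

For a real $U\in C_c^\infty(\mathbb R^d)$, write $U(w)=\int\exp(\mathrm i\langle\omega,w\rangle)\hat U(\omega)\,d\omega$ and define

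$$
\|U\|_{\sf B}=\int(1+\|\omega\|)^3|\hat U(\omega)|\,d\omega .
$$

Products become convolutions, and the weight is submultiplicative. Hence $\|U_1U_2\|_{\sf B}\le\|U_1\|_{\sf B}\|U_2\|_{\sf B}$. The next fact says that $p$ bumps cost only $\sqrt p$ times as much as one, in any fixed dimension.

**Fact 1.** *Let $0<b\le1$. Suppose that the support of $U$ has volume at most $pb^d$, and that its partial derivatives of order $l$ are bounded by $hb^{-l}$ for $l=0,\dots,d+3$. Then $\|U\|_{\sf B}\le C_d\,h\sqrt p\,b^{-3}$.*

Appendix A contains the proof.

### 2.3 Uniform Sampling Bounds

**Fact 2.** *Let $z_1,\dots,z_n$ be independent samples from a distribution on $\mathbb R^M$. With probability tending to one, uniformly in the distribution, sample averages differ from expectations by at most $C\sqrt{(\log n)/n}$ simultaneously for:*

1. *all indicators of intersections of two closed half-spaces;*
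2. *all members of a given uniformly bounded family $z\mapsto h(z,w)$ that is uniformly Lipschitz in $w$, where $w$ ranges over a bounded subset of $\mathbb R^d$.*

*Here $C$ depends only on the dimensions and the stated bounds.*

The first item is the Vapnik–Chervonenkis inequality [12]. The second follows from Hoeffding's inequality and a union bound over a $(1/n)$-net of parameters.

## 3 Problem Statement

### 3.1 Model

We consider $M$ bands, two endmembers and $L=qn$ pixels, divided into $n$ disjoint patches of $q$ pixels each. The spatial decimation averages each patch: $G_{jp}=1/q$ if pixel $j$ lies in patch $p$, and $G_{jp}=0$ otherwise. The spectral decimation $F$ is any nonzero non-negative matrix with $M$ columns. The constraints are those of plain CoSMF in [1]:

$$
\mathcal A=[0,1]^{M\times2},\qquad \mathcal S=\{S\in\mathbb R^{2\times L}\mid S\ge0,\ \mathbf 1^\top S=\mathbf 1^\top\}.
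$$

An instance has *ground truth* $(A^0,S^0)\in\mathcal A\times\mathcal S$ and *noise level* $\sigma$ if all entries of $Y_{\rm M}-FA^0S^0$ and $Y_{\rm H}-A^0S^0G$ lie in $[-\sigma,\sigma]$.

The per-pixel objective and FW gap at $x=(A,S)$ are

$$
\bar f=f/L,\qquad \bar g(x)=\max_{x'\in\mathcal A\times\mathcal S}\langle\nabla\bar f(x),x-x'\rangle .
$$

We also put $W=F^\top F+I/q$ and $\theta_F=\lambda_{\max}(F^\top F)$.

### 3.2 The HiBCD Scheme

A *sweep* consists of one or more updates of $A$, followed by one or more updates of $S$. These numbers are finite and may vary between sweeps. The iterate after $k$ sweeps is $(A^k,S^k)$.

Each block $x\in\{A,S\}$ uses one of the following rules throughout. Derivatives are taken in that block, with the other block held fixed.

**FPG.** Put $x_{\sf ex}=x+\alpha(x-x^-)$, where $x^-$ is the value of the block before its latest update; initially $x^-=x$. The weight $\alpha\in[0,1]$ may be chosen freely at each update. The new value is the projection of $x_{\sf ex}-\nabla f(x_{\sf ex})/\hat\beta_x$ onto the constraint set. For $A=[a_1,a_2]$, the step-size rules of [1] read

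$$
\begin{aligned}
\hat\beta_A&=\max\{\delta_A,\ \lambda_{\max}(\theta_FSS^\top+SG(SG)^\top)\},\\
\hat\beta_S&=\max\{\delta_S,\ \tfrac12(a_2-a_1)^\top W(a_2-a_1)\}.
\end{aligned}
$$

**FW.** Let $v$ be a vertex of the constraint set that minimizes $\langle\nabla f(x),v\rangle$. For $S$, ties are broken by the same rule in every column. With $D=v-x$, the new value is $x+\gamma D$, where

$$
\gamma=1\wedge\frac{-\langle\nabla f(x),D\rangle}{\langle D,\nabla^2f\,D\rangle+\delta_x\|D\|_F^2}.
$$

We take $\gamma=0$ if $D=0$.

**Exact.** The new value minimizes $f$ over the block.

We allow any safeguards $\delta_A\in[0,L]$ and $\delta_S\in[0,1/(2q)]$. This includes the three variants FPG-FPG, FPG-FW and FW-FW of [1], with or without FISTA weights. It also includes exact BCD, on which the method of [3] is based.

### 3.3 State of the Art

For a block-convex objective on compact convex sets, [1, Theorem 1] makes the following assumptions:

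- The gradient is Lipschitz on the convex hull of the feasible and extrapolated points.
- The numbers of updates per block are fixed.
- The curvature parameters, namely $\hat\beta$ for FPG and the quadratic form in the FW denominator, satisfy the descent inequality and lie between positive constants.
- For some $\bar\alpha<1$, with $\hat\beta^-$ the previous parameter of the block,

$$
\alpha\le\bar\alpha\sqrt{\hat\beta^-/\hat\beta}. \tag{2}
$$

The conclusion is that the smallest squared FW gap up to sweep $K$ is at most $C(f(x^0)-\min f)/(K+1)$. Here $C$ is bounded in terms of the constants above, the diameters of the sets and the largest gradient norm. This has the following consequence.

**Fact 3.** *Fix $M,F,q$, a bound on the data entries, the numbers of updates per block, $\bar\alpha<1$, and $\delta\in(0,1/(2q)]$. Run FPG or FW updates with $\delta_A=\delta L$, $\delta_S=\delta$ and (2). Then $\min_{k\le K}\bar g(A^k,S^k)=\mathcal O(K^{-1/2})$, uniformly in $L$, the data and the starting point.*

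*Proof:* Put $\tilde S=S/\sqrt L$. In the variables $(A,\tilde S)$, the function $\bar f$ has the form (1) with data $Y_{\rm M}/\sqrt L$ and $Y_{\rm H}/\sqrt L$. These data, the feasible points and $\|G\|_2$ are bounded independently of $L$. The iterates are those of HiBCD on the rescaled problem, with the curvature parameter of $A$ divided by $L$ and that of $S$ unchanged. The FW gap of that problem is $\bar g$, so [1, Theorem 1] applies. ∎

Known lower bounds do not decide whether Fact 3 is tight. The results of [4], [5], and the recent fixed-dimension results of [13], allow arbitrary smooth objectives. Worst-case studies of cyclic BCD such as [14], [15] treat convex problems. The NP-hardness of rank-two non-negative factorization [16] concerns global minimization. The exponential lower bound for planar $k$-means [17] uses a growing number of clusters and counts steps to exact termination.

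Closest in technique is [18], where a Whitney-type fractal produces pathological subgradient dynamics for a nonsmooth function. We know of no earlier proof that the $K^{-1/2}$ stationarity rate is attained on a factorization problem with a fixed rank and a fixed number of rows.

## 4 Hard Instances for CoSMF

Let $d=M-1\ge48$. We use four constants $\sigma_0,\lambda,m,\rho\in(0,1/8]$. They are chosen in this order, each small enough in terms of $M,F,q,\sigma$ and its predecessors. In the expressions $C\sigma_0$, $C\lambda$ and $C\rho$, the factor $C$ depends only on $M,F,q$. Let $\mathcal B=\{w\in\mathbb R^d\mid\|w\|\le\rho\}$.

### 4.1 The Reduced Objective

Given uniformly bounded vectors $z_1,\dots,z_n\in\mathbb R^M$, let $Y$ have the column $W^{-1}z_p$ at every pixel of patch $p$. Set $Y_{\rm M}=FY$ and $Y_{\rm H}=YG$. We write $\mathbb E_n$ for the average over patches and drop the patch index inside it.

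A *state* $(w,s)$, with $s\in[0,1]^n$, stands for the point at which $S$ has the column $(1-s_p,s_p)$ throughout patch $p$, and

$$
A=[\,0,\ a(w)\,],\qquad a(w)=(\tfrac12\mathbf 1+w,\ 1).
$$

We will show that the scheme only visits states. Put $Q(w)=a(w)^\top Wa(w)$, which is at least $1/q$. Expanding (1) at a state gives

$$
\bar f(w,s)=\text{const}+\mathbb E_n\big[\tfrac12Q(w)s^2-s\langle z,a(w)\rangle\big], \tag{3}
$$

$$
\nabla_{a_1}\bar f=\mathbb E_n[(1-s)(sWa-z)],\qquad \nabla_{a_2}\bar f=\mathbb E_n[s(sWa-z)]. \tag{4}
$$

The unconstrained and constrained best abundances of a patch are

$$
t_z(w)=\langle z,a(w)\rangle/Q(w),\qquad s^\star(w)=[t_z(w)]_0^1 .
$$

The *reduced objective* is $\varphi(w)=\bar f(w,s^\star(w))=\text{const}+\mathbb E_n\varphi_z(w)$, where

$$
\varphi_z(w)=\begin{cases}-\langle z,a(w)\rangle_+^2/(2Q(w)),&t_z(w)\le1,\\ Q(w)/2-\langle z,a(w)\rangle,&t_z(w)\ge1.\end{cases} \tag{5}
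$$

The minimizer $s^\star(w)$ is unique, so $\nabla\varphi(w)=\nabla_w\bar f(w,s^\star(w))$.

We measure the suboptimality of $s$ in three ways:

$$
e=\bar f(w,s)-\varphi(w),\qquad \Delta=\mathbb E_n|s-s^\star(w)|,\qquad g_S=\mathbb E_n\max_{v\in\{0,1\}}Q\,(s-t_z)(s-v).
$$

The quantity $g_S$ is the part of $\bar g$ due to $S$. It vanishes at $s^\star$, and it is Lipschitz in $w$ and in $s$, the latter for the norm $\mathbb E_n|\cdot|$. Also, (3) is strongly convex in $s$. Hence, for $w\in\mathcal B$,

$$
c\,\mathbb E_n(s-s^\star)^2\le e\le g_S\le C\Delta\le C\sqrt e,\qquad \|\nabla_w\bar f-\nabla\varphi\|\le C\Delta. \tag{6}
$$

Finally, $w\in\mathcal B$ can move by $1/4$ in any direction while $A$ remains feasible. Thus

$$
\bar g\ge g_S+\tfrac14\|\nabla_w\bar f\|. \tag{7}
$$

### 4.2 The Valley

For a large integer $J$, put

$$
r=2^{-J/18},\qquad\varepsilon=r^{17}.
$$

The valley will have width of order $r$ and slope of order $\varepsilon$.

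**Lemma 1.** *There are constants $\eta,c_0>0$ such that, for all large $J$, there exist a smooth curve $\Gamma:[-2,2]\to\mathbb R^d$ and a function $H\in C_c^\infty(\mathbb R^d)$ with $\|H\|_{\sf B}\le1$ that have the following properties. The tube*

$$
\mathcal T=\{w\mid{\rm dist}(w,\Gamma([-1,1]))<\eta r\}
$$

*lies in $\mathcal B$. For $w\in\mathcal T$, the function $u\mapsto\|w-\Gamma(u)\|$ has a unique minimizer $\tau(w)$, and $\tau$ is smooth. On $\mathcal T$,*

$$
H=-c_0\tau+\psi,\qquad \psi(w):=c_0r^{10}\|w-\Gamma(\tau(w))\|^2,
$$

$$
c\varepsilon\le\|\nabla\tau\|\le C\varepsilon,\qquad\langle\nabla\tau,\nabla\psi\rangle=0,\qquad\|\nabla\psi\|^2=4c_0r^{10}\psi. \tag{8}
$$

The proof is in Appendix B. The function $\tau$ records the position along the valley, and $\psi$ forms its walls. Although its slope tends to zero, $H$ falls by a constant along the curve.

### 4.3 The Image

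We now choose the data so that $\varphi$ imitates $H$. By (5), we need to express a given function as a positive mixture of squared rectified ridge functions.

**Lemma 2.** *Let $U\in C_c^\infty(\mathbb R^d)$ satisfy $\|U\|_{\sf B}\le1$. There are random vectors $z^{(1)},z^{(2)}\in\mathbb R^M$ of norm at most $C$ such that, for $\|w\|,\|w'\|\le1/4$:*

1. $\mathbb E\langle z^{(1)},a(w)\rangle_+^2+\mathbb E\langle z^{(2)},a(w)\rangle_+^2=U(w)+C_1Q(w)$;
2. $\Pr\{|\langle z^{(i)},a(w)\rangle|\le b\}\le Cb$ *for $i=1,2$ and $b>0$;*
3. $\Pr\{\langle z^{(2)},a(w)\rangle\ge c\ell,\ \langle z^{(2)},a(w')\rangle\le0\}\ge c\ell$, *where $\ell=\|w-w'\|$.*

*The constants, including $C_1$, depend only on $M,F,q$.*

The proof is in Appendix C. We draw the vectors $z_p$ independently from the following mixture. The last column holds for all $w\in\mathcal B$.

| type | $z$ | probability | range of $t_z(w)$ |
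|---|---|---|---|
| shaping | $\lambda z^{(1)}$ | $1/4$ | $[-C\lambda,C\lambda]$ |
| shaping | $\lambda z^{(2)}$ | $1/4$ | $[-C\lambda,C\lambda]$ |
| bright | $z_{\rm b}=Wa(0)+\sigma_0\mathbf e_M$ | $m$ | $\ge1+\sigma_0/(2Q)$ |
| mixed | $z_{\rm m}=Wa(0)/2$ | $m$ | $[\frac12-C\rho,\frac12+C\rho]$ |
| dark | $-\sigma_0\mathbf 1$ | $\frac12-2m$ | $\le-\sigma_0/Q$ |

The shaping patches create the valley. The dark and bright patches keep $A$ in the form $[0,a(w)]$. The mixed patches limit the FW step size.

It remains to specify $U$. Put $\varphi_{\rm b}=Q/2-\langle z_{\rm b},a\rangle$ and $\varphi_{\rm m}=-\langle z_{\rm m},a\rangle^2/(2Q)$, both of which are smooth on $\mathbb R^d$. Fix $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi=1$ for $\|w\|\le1/4$, and let

$$
U=\frac{8m}{\lambda^2}\,\chi Q\,(\varphi_{\rm b}+\varphi_{\rm m}-H).
$$

By submultiplicativity, a small enough $m$ gives $\|U\|_{\sf B}\le1$ for every $H$ with $\|H\|_{\sf B}\le1$. In particular, $m$ can be chosen before $\rho$ and $J$. By (5) and Lemma 2, on $\mathcal B$ we have

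$$
\mathbb E\varphi_z=-\frac{\lambda^2(U+C_1Q)}{8Q}+m(\varphi_{\rm b}+\varphi_{\rm m})=mH-\frac{\lambda^2C_1}{8}. \tag{9}
$$

A finite image inherits what we need from this identity. Define the *floor* of the valley by $P=\varphi-m\psi$ on $\mathcal T$.

**Lemma 3.** *If $n\ge C\varepsilon^{-2}\log(1/\varepsilon)$ and $\varepsilon$ is small, some sample $z_1,\dots,z_n$ has all of the following properties.*

1. *On $\mathcal T$, $\|\nabla\varphi\|\ge c\varepsilon$ and $\|\nabla P\|\le C\varepsilon$.*
2. *For $w\in\mathcal B$ and $b\ge\varepsilon$, at most a fraction $Cb$ of the patches have ${\rm dist}(t_z(w),\{0,1\})\le b$.*
3. *For $w,w'\in\mathcal B$ with $\ell=\|w-w'\|\ge C\varepsilon$, at least a fraction $c\ell$ of the patches have $t_z(w)\ge c\ell$ and $t_z(w')\le0$.*
4. *The fractions of bright, mixed and dark patches are at least $m/2$, $m/2$ and $1/8$, respectively.*

The proof is in Appendix D. Fix such a sample. As ground truth we take the state

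$$
w^0=\Gamma(0),\qquad s^0=s^\star(w^0).
$$

For each row of the table, $\|W^{-1}z-s^0a(w^0)\|\le C(\sigma_0+\lambda+\rho)$. Our choice of constants therefore makes the noise level at most $\sigma$.

## 5 Analysis of HiBCD

Write $\bar f^k$ and $\bar g^k$ for the per-pixel objective and FW gap at $(A^k,S^k)$. Our main result is the following.

**Theorem 1.** *Fix $M\ge49$, $q\ge1$, a nonzero non-negative $F$, and $\sigma>0$. There are constants $c,C,\varepsilon_0>0$ with the following property. For every $0<\varepsilon\le\varepsilon_0$ and $n\ge C\varepsilon^{-2}\log(1/\varepsilon)$, there is an instance as in Section 3.1, with $L=qn$ pixels and noise level $\sigma$, on which every run of the scheme of Section 3.2 started at the ground truth satisfies the following.*

1. *If $S$ is updated by FPG or exactly, then for all $k\le c\varepsilon^{-2}$,*
$$
\bar g^k\ge c\varepsilon,\qquad\bar f^0-\bar f^k\ge c\varepsilon^2k.
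$$
2. *Suppose that $S$ is updated by FW, and let $I_k$ be the number of its updates in the first $k$ sweeps. Then for all $k$ with $I_k\le c\varepsilon^{-3}$,*
$$
\bar g^k\ge c\varepsilon^{3/2},\qquad\bar f^0-\bar f^k\le C(\varepsilon+\varepsilon^3I_k).
$$

The instance does not depend on the update rules, the extrapolation weights or the numbers of inner updates. In both cases the guaranteed duration is, up to a constant, the inverse square of the guaranteed gap. Taking $\varepsilon=(c/K)^{1/2}$ in the first case and $\varepsilon=(c/(L_2K))^{1/3}$ in the second gives the following.

**Corollary 1.** *In the setting of Theorem 1, suppose that $S$ is updated by FPG, or exactly, or by at most a fixed number $L_2$ of FW updates per sweep. For every large $K$, there is an instance with $L=\mathcal O(K\log K)$ on which*

$$
\min_{k\le K}\bar g^k=\Omega(K^{-1/2}).
$$

*In particular, for $M\ge49$ and a large enough bound on the data entries, the worst case over all image sizes in Fact 3 is $\Theta(K^{-1/2})$.*

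Comparing the two bounds on the objective gives the separation.

**Corollary 2.** *There is a constant $c_*>0$ such that the following holds on the instances of Theorem 1 for all small $\varepsilon$, starting from the ground truth. With FPG updates of $S$, the inequality $\bar f^k\le\bar f^0-c_*$ is reached for some $k=\mathcal O(\varepsilon^{-2})$, even with one update per block in each sweep. With FW updates of $S$, it requires $I_k=\Omega(\varepsilon^{-3})$.*

**Remark 1.** In [1, Remark 2], the upper bound is minimized over the numbers of inner updates, and the outcome suggests that repeating the updates brings little benefit. Theorem 1 gives a counterpart in the form of a lower bound. Even solving both subproblems exactly leaves the gap at $\Omega(K^{-1/2})$ after $K$ sweeps in the worst case.

**Remark 2.** The theorem is about this family of schemes and does not restrict other algorithms. The noise is designed, and it makes some observed entries slightly negative, as the additive model permits. The image depends on $K$, so there is no conflict with faster asymptotic rates on a fixed image. Neither the constants nor the threshold of 49 bands has been optimized.

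### 5.1 Proof of Theorem 1

Consecutive values of $2^{-17J/18}$ differ by less than a factor of two. We may therefore assume that $\varepsilon=r^{17}$ and use the instance of Section 4.

There are three steps. We bound the effect of the updates, show that the iterates stay close to the valley floor, and then bound their speed along it.

**Step 1: The Effect of the Updates.** We begin with two properties of the abundances.

**Lemma 4.** *Let $(w,s)$ and $(w',s')$ be states with $w,w'\in\mathcal B$.*

1. $\|\nabla\varphi(w)\|\le\|\nabla_w\bar f(w,s)\|+C\big(g_S(w,s)^{2/3}+\varepsilon^2\big)$.
2. *If $s'\ge s/2$ in every patch, then* $\|w-w'\|\le C\big(\varepsilon+e(w,s)^{1/3}+e(w',s')^{1/3}\big)$.

The proof is in Appendix E. The second item is what slows FW down. An FW update shrinks an abundance by at most the factor $1-\gamma$, the mechanism behind the classical zigzagging example [19]. Here it acts along the whole valley, because new abundances keep reaching zero as $w$ moves.

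For the updates of $A$, define

$$
\mathcal E=\bar f(w,s)+\tfrac\kappa2\|w-w^-\|^2,\qquad\xi^2=\|\nabla_w\bar f(w,s)\|^2+\|w-w^-\|^2 .
$$

If $A$ is updated by FPG, then $[0,a(w^-)]$ is its previous value. For the other two rules we always set $w^-=w$. The coefficient $\kappa\in[c,C]$ is fixed in Appendix F and does not change during a run.

**Lemma 5.** *There is a constant $c_1>0$ with the following property. Suppose that a sweep starts at a state with $w\in\mathcal B$ and $\Delta,\xi\le c_1$. Then its updates of $A$ preserve the form $[0,a(\cdot)]$. The values $w',\mathcal E'$ after these updates satisfy*

$$
\|w'-w\|\le C\xi,\qquad\mathcal E'\le\mathcal E-c\xi^2 .
$$

**Lemma 6.** *At a state with $w\in\mathcal B$, an update of $S$ produces another state and lowers $\bar f$ by at least $cg_S^2$. An FPG or exact update returns $s^\star(w)$. An FW update satisfies $s^+\ge(1-\gamma)s$ and lowers $\bar f$ by at least $\gamma g_S/2$. If also $\Delta\le m/16$, then $\gamma\le Cg_S$.*

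These two lemmas are proved in Appendices F and G.

**Step 2: Staying in the Valley.** For $w\in\mathcal T$, define the height above the floor by

$$
R=\mathcal E-P(w)=e+m\psi(w)+\tfrac\kappa2\|w-w^-\|^2\ge0 .
$$

A subscript $k$ denotes the value at iterate $k$. Put $\bar R=r^{25/2}$. We call iterate $k$ *confined* if it is a state and

$$
w^k\in\mathcal T,\qquad|\tau(w^k)|\le\tfrac12,\qquad R_k\le\bar R .
$$

Iterate $0$ is confined, with $R_0=0$ and $\tau(w^0)=0$.

If $|\tau(w)|\le1$ and $R\le\bar R$, then $\|w-\Gamma(\tau(w))\|\le Cr^{5/4}$. For small $r$ it follows that

$$
\text{the ball of radius }\eta r/2\text{ about }w\text{ lies in }\mathcal T. \tag{10}
$$

On this ball both $\tau$ and $P$ are $C\varepsilon$-Lipschitz.

**Lemma 7.** *Suppose that iterates $0,\dots,k$ are confined. Then iterate $k+1$ is a state with $w^{k+1}\in\mathcal T$, $|\tau(w^{k+1})|\le1$ and $R_{k+1}\le\bar R$. Moreover,*

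$$
\|w^{k+1}-w^k\|\le C\xi_k=o(r),\qquad\mathcal E_{k+1}\le\mathcal E_k-c\xi_k^2, \tag{11}
$$

*and $e\le2\bar R$ before every update of $S$ in this sweep.*

*Proof:* By (6), (8) and Lemma 3,

$$
\Delta_k\le C\bar R^{1/2},\qquad\xi_k\le\|\nabla P(w^k)\|+m\|\nabla\psi(w^k)\|+C\bar R^{1/2}\le C\bar R^{1/2}=o(r).
$$

Lemmas 5 and 6 therefore apply and give (11). By (10), $w^{k+1}\in\mathcal T$ and $|\tau(w^{k+1})|\le1$. After the updates of $A$, the height is at most

$$
R_k-c\xi_k^2+C\varepsilon\xi_k\le R_k+C\varepsilon^2\le2\bar R .
$$

The updates of $S$ can only lower it, which proves the bound on $e$.

It remains to show that $R_{k+1}\le\bar R$. The first update of $S$ lowers the height by at least $c\,g_S(w^{k+1},s^k)^2$. Also, $g_S(w^k,s^k)\le g_S(w^{k+1},s^k)+C\xi_k$. With $\zeta=\xi_k+g_S(w^k,s^k)$, we obtain

$$
R_{k+1}\le R_k-c\zeta^2+C\varepsilon\zeta . \tag{12}
$$

Thus either $R_{k+1}\le R_k$, and we are done, or $\zeta\le C\varepsilon$.

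In the latter case, $e_k\le C\varepsilon$ by (6), and the term $\frac\kappa2\|w-w^-\|^2$ in $R_k$ is at most $C\varepsilon^2$. Lemma 4 gives $\|\nabla\varphi(w^k)\|\le C\varepsilon^{2/3}$. Since $m\psi=\varphi-P$, we also have $\|\nabla\psi(w^k)\|\le C\varepsilon^{2/3}$. By (8),

$$
\psi(w^k)\le C\varepsilon^{4/3}r^{-10}=Cr^{38/3}.
$$

Hence $R_k\le Cr^{38/3}$, and (12) yields $R_{k+1}\le Cr^{38/3}$. This is below $\bar R$ for small $r$, because $38/3>25/2$. ∎

**Step 3: The Speed Along the Valley.** We show by induction that the iterates are confined throughout the ranges stated in Theorem 1. Suppose that iterates $0,\dots,k-1$ are confined. By Lemma 7, iterate $k$ is confined as soon as $|\tau(w^k)|\le1/2$. Since $R_0=0$ and $\mathcal E_k\ge\bar f^k\ge P(w^k)$, we have

$$
\mathcal E_0-\mathcal E_k\le\bar f^0-\bar f^k\le P(w^0)-P(w^k). \tag{13}
$$

*FPG or exact updates of $S$.* By (10), (11) and (13),

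$$
c\sum_{j<k}\xi_j^2\le\bar f^0-\bar f^k\le C\varepsilon\sum_{j<k}\xi_j . \tag{14}
$$

The Cauchy–Schwarz inequality gives $\sum_{j<k}\xi_j\le C\varepsilon k$. Therefore

$$
|\tau(w^k)|\le C\varepsilon\sum_{j<k}\xi_j\le C\varepsilon^2k,
$$

which closes the induction for $k\le c\varepsilon^{-2}$.

Every iterate has $s^j=s^\star(w^j)$. Hence $\xi_j\ge\|\nabla_w\bar f(w^j,s^j)\|=\|\nabla\varphi(w^j)\|\ge c\varepsilon$. Now (7) and (14) prove the first statement of the theorem.

*FW updates of $S$.* Number these updates $i=1,\dots,I$, where $I=I_k$. Let $(w_i,s_i)$ be the state just before update $i$. Let $e_i$, $g_i$ and $\gamma_i$ be the corresponding values of $e$, $g_S$ and the step size. We use the indices $0$ and $I+1$ for iterates $0$ and $k$.

All these states have $e_i\le2\bar R$, and (10) holds at each $w_i$. By (6) and Lemma 6, $\gamma_i\le Cg_i=o(1)$.

Split the updates into consecutive windows whose step sizes sum to a value in $[1/8,1/4]$, leaving a final remainder whose sum is below $1/8$. Let window $j$ contain $n_j$ updates, and let $D_j=\sum_i\gamma_ig_i$, summed over that window. The Cauchy–Schwarz inequality gives

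$$
\tfrac1{64}\le n_j\sum_i\gamma_i^2\le Cn_jD_j. \tag{15}
$$

In each window, mark an index at which $g_i$ is smallest. At that index, $e_i\le g_i\le8D_j$. Mark the indices $0$ and $I+1$ as well.

Between consecutive marked indices $i<i'$, the step sizes sum to at most $1/2$, so $s_{i'}\ge s_i/2$. Lemma 4 then gives

$$
\|w_{i'}-w_i\|\le C(\varepsilon+e_i^{1/3}+e_{i'}^{1/3})=o(r).
$$

Let $\Lambda$ be $\varepsilon$ times the sum of these distances over all consecutive marked pairs. We have

$$
\Lambda\le C\varepsilon+C\sum_j(\varepsilon^2+\varepsilon D_j^{1/3}). \tag{16}
$$

By (10), (13) and Lemmas 5 and 6, we also have

$$
|\tau(w^k)|\le C\Lambda,\qquad\tfrac12\sum_jD_j\le\mathcal E_0-\mathcal E_k\le\bar f^0-\bar f^k\le C\Lambda. \tag{17}
$$

Fix $\theta\in(0,1)$. If $D_j\ge(\varepsilon/\theta)^{3/2}$, then $\varepsilon^2+\varepsilon D_j^{1/3}\le2\theta D_j$. Otherwise (15) gives $n_j\ge c(\theta/\varepsilon)^{3/2}$, and so

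$$
\varepsilon^2+\varepsilon D_j^{1/3}\le2\varepsilon^{3/2}\theta^{-1/2}\le C\theta^{-2}\varepsilon^3n_j .
$$

Substituting these bounds into (16) and using (17), we obtain

$$
\Lambda\le C\varepsilon+C\theta\Lambda+C\theta^{-2}\varepsilon^3I,
$$

where $C$ does not depend on $\theta$. A small constant $\theta$ gives $\Lambda\le C(\varepsilon+\varepsilon^3I)$. By (17), this closes the induction for $I\le c\varepsilon^{-3}$ and proves the bound on $\bar f^0-\bar f^k$.

Finally, Lemmas 3 and 4 and (7) give

$$
c\varepsilon\le\|\nabla\varphi(w^k)\|\le4\bar g^k+C\big((\bar g^k)^{2/3}+\varepsilon^2\big).
$$

Hence $\bar g^k\ge c\varepsilon^{3/2}$ for small $\varepsilon$. This proves the second statement. ∎

## 6 Conclusion

We showed that the $\mathcal O(K^{-1/2})$ guarantee for HiBCD is tight on the HSR problem for which the scheme was designed, when the per-pixel gap is to be bounded uniformly in the image size. Two endmembers, 49 bands, patch averaging and small worst-case noise suffice. On the same images, FW updates of the abundances are polynomially slower than FPG updates.

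Our proof does not cover fewer bands, overlapping blur kernels, or the nuclear-norm constrained formulation of [1]. Determining the exact rates in those settings remains open.

## Appendix

### A. Proof of Fact 1

We have $1+\|\omega\|\le b^{-1}(1+b\|\omega\|)$. By the Cauchy–Schwarz inequality,

$$
\|U\|_{\sf B}\le b^{-3}\Big(\int(1+b\|\omega\|)^{-2d}d\omega\Big)^{1/2}\Big(\int(1+b\|\omega\|)^{2d+6}|\hat U|^2d\omega\Big)^{1/2}.
$$

The first integral equals $C_db^{-d}$. By Plancherel's theorem, the second is at most

$$
C_d\sum_{|\nu|\le d+3}b^{2|\nu|}\|\partial^\nu U\|_{L^2}^2\le C_dh^2pb^d .
$$

Multiplying these bounds proves the claim. ∎

### B. Proof of Lemma 1

*The curve.* Identify $\mathbb C^{24}$, with basis $\mathbf e_0,\dots,\mathbf e_{23}$, with a subspace of $\mathbb R^d$. As in Assouad's construction [9], we let widely separated scales share a coordinate. With $r_j=2^{-j/18}$, put

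$$
\Gamma(u)=\frac\rho{60}\sum_{j=0}^Jr_j\exp(\mathrm i2^ju)\,\mathbf e_{j\bmod24}.
$$

Since $\sum_jr_j<27$, we have $\|\Gamma\|<\rho/2$. So $\mathcal T\subset\mathcal B$ for large $J$.

We claim that, for $u,u'\in[-2,2]$ and $h=|u-u'|$,

$$
c\,(h^{1/18}\wedge h/\varepsilon)\le\|\Gamma(u)-\Gamma(u')\|\le Ch^{1/18}. \tag{18}
$$

The upper bound follows by summing $r_j(2\wedge2^jh)$ over $j$.

For the lower bound, let $j\le J$ be the largest index with $x:=2^jh\le4\pi/3$. It exists because $h\le4$. Consider coordinate $j\bmod24$ of the difference, omitting the factor $\rho/60$.

- Term $j$ has modulus $2r_j\sin(x/2)\ge0.41\,xr_j$.
- The earlier terms in this coordinate contribute at most $xr_j\sum_{l\ge1}2^{(4/3-24)l}<10^{-6}xr_j$.
- The later terms contribute at most $2r_j\sum_{l\ge1}2^{-4l/3}<1.32\,r_j$.

If $j=J$, there are no later terms, and the coordinate has modulus at least $0.4\,xr_J=0.4\,h/\varepsilon$. If $j<J$, then $x>2\pi/3$, so term $j$ has modulus at least $\sqrt3\,r_j$. The coordinate then has modulus at least $0.4\,r_j\ge ch^{1/18}$. This proves (18).

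*The nearest parameter.* Let $\mathcal N(b)$ be the open $b$-neighborhood of $\Gamma([-1,1])$. The rescaled curve $\tilde\Gamma(x)=\Gamma(2^{-J}x)/r$ has derivatives of every positive order bounded independently of $J$. By (18),

$$
\|\tilde\Gamma(x)-\tilde\Gamma(x')\|\ge c\,(1\wedge|x-x'|),\qquad\text{and hence}\quad\|\tilde\Gamma'\|\ge c .
$$

Suppose that $\|y-\tilde\Gamma(x_0)\|<3\eta$ with $|x_0|\le2^J$, where $\eta$ is a small constant. Every minimizer of $\frac12\|y-\tilde\Gamma(x)\|^2$ then satisfies $|x-x_0|\le C\eta$. On this interval the second derivative of that function,

$$
\|\tilde\Gamma'\|^2-\langle y-\tilde\Gamma,\tilde\Gamma''\rangle,
$$

lies between positive constants. So the minimizer is unique. By the implicit function theorem it is smooth in $y$, with uniformly bounded derivatives of each positive order. Its gradient is $\tilde\Gamma'$ divided by the displayed quantity.

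We now scale back. On $\mathcal N(3\eta r)$, the vector $\nabla\tau$ is parallel to $\Gamma'(\tau)$, and its norm is of order $2^{-J}/r=\varepsilon$. The derivatives of $\tau$ of order $l\ge1$ are $\mathcal O(2^{-J}r^{-l})$. Those of $\|w-\Gamma(\tau(w))\|^2$ of order $l\ge0$ are $\mathcal O(r^{2-l})$. The gradient of the latter function is $2(w-\Gamma(\tau(w)))$, which is orthogonal to $\Gamma'(\tau(w))$. This gives (8).

*The function $H$.* Extend $\tau$ measurably to $\mathbb R^d$ by taking the smallest nearest parameter. For $0\le j<J$, let $\tau_j$ be the convolution of $\tau$ with a standard mollifier of radius $r_j$. Put $\tau_J=\tau$ and $\tau_{-1}=0$.

By mollifying indicators, choose smooth functions $\chi_j$ that equal one on $\mathcal N(\eta r_j)$, are supported in $\mathcal N(2\eta r_j)$, and have derivatives of order $l$ of size $\mathcal O(r_j^{-l})$. Define

$$
H=c_0\Big[-\sum_{j=0}^J\chi_j(\tau_j-\tau_{j-1})+r^{10}\chi_J\|w-\Gamma(\tau(w))\|^2\Big].
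$$

This function is smooth and compactly supported. On $\mathcal T$ the sum telescopes, so $H=-c_0\tau+\psi$ there.

It remains to bound $\|H\|_{\sf B}$. Let $\|w-\Gamma(u)\|<2\eta r_j$ with $|u|\le1$. If $\|w'-w\|\le2r_j$, then

$$
\|\Gamma(\tau(w'))-\Gamma(u)\|\le2\|w'-\Gamma(u)\|\le Cr_j .
$$

Since $\varepsilon r_j\le r_j^{18}=2^{-j}$, (18) gives $|\tau(w')-u|\le C2^{-j}$. Thus $\tau_j-u$ and $\tau_{j-1}-u$ have derivatives of order $l\ge0$ of size $\mathcal O(2^{-j}r_j^{-l})$ at $w$. For the mollified functions this follows by differentiating the mollifier. For $\tau_J$ it was shown above, and for $\tau_{-1}$ it is trivial. The same bounds therefore hold for $\chi_j(\tau_j-\tau_{j-1})$.

By (18), $\Gamma([-1,1])$ is a union of $2^{j+1}$ arcs of diameter at most $Cr_j$. So $\mathcal N(2\eta r_j)$ has volume at most $C2^jr_j^d$. Fact 1 gives

$$
\|\chi_j(\tau_j-\tau_{j-1})\|_{\sf B}\le C\,2^{-j}\,2^{j/2}\,2^{j/6}=C2^{-j/3},
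$$

which is summable in $j$. For the last term of $H$, Fact 1 with $h=Cr^{12}$, $p=Cr^{-18}$ and $b=r$ gives the bound $Cr^{12}r^{-9}r^{-3}=C$. A small constant $c_0$ therefore ensures $\|H\|_{\sf B}\le1$. ∎

### C. Proof of Lemma 2

The first step is the integral representation of [10]. Write

$$
U(w)=\int|\hat U(\omega)|\,h_\omega(\langle\hat\omega,w\rangle)\,d\omega,\qquad \hat\omega=\frac{\omega}{\|\omega\|},\qquad h_\omega(y)=\cos(\|\omega\|y+\arg\hat U(\omega)).
$$

For $|y|\le1$, the value $h_\omega(y)$ equals its quadratic Taylor polynomial at $-1$ plus $\frac12\int_{-1}^1h_\omega'''(x)(y-x)_+^2dx$.

Draw $\omega$ with density $(1+\|\omega\|)^3|\hat U(\omega)|/\|U\|_{\sf B}$, and independently draw $x$ uniformly from $[-1,1]$. If $U=0$, use any fixed $\omega\ne0$. Put

$$
\bar\varsigma=\|U\|_{\sf B}\,h_\omega'''(x)/(1+\|\omega\|)^3\in[-1,1].
$$

Then $U(w)-\mathbb E[\bar\varsigma\,(\langle\hat\omega,w\rangle-x)_+^2]$ is a polynomial of degree at most two with bounded coefficients.

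Next we remove the negative weights. Given $(\omega,x)$, draw a sign $\varsigma\in\{-1,1\}$ with mean $\bar\varsigma$, and set

$$
z^{(1)}=\varsigma\,\big(\hat\omega,\ -x-\tfrac12\langle\hat\omega,\mathbf 1\rangle\big),\qquad\text{so that}\quad\langle z^{(1)},a(w)\rangle=\varsigma(\langle\hat\omega,w\rangle-x).
$$

For any real $y$, the conditional mean of $(\varsigma y)_+^2$ is $\bar\varsigma y_+^2+(1-\bar\varsigma)y^2/2$. Also, every polynomial of degree at most two in $w$ is a quadratic form in $a(w)$. Hence

$$
\mathbb E\langle z^{(1)},a\rangle_+^2=U+a^\top Ba
$$

for a symmetric matrix $B$ with $\|B\|_2\le C$.

Choose $C_1$ so that $C_1W-B\succeq I$ for all such $B$. Put $\Sigma=2M(C_1W-B)$ and $z^{(2)}=\Sigma^{1/2}u$, where $u$ is uniform on the unit sphere of $\mathbb R^M$. By symmetry,

$$
\mathbb E\langle z^{(2)},a\rangle_+^2=\frac{a^\top\Sigma a}{2M}=C_1Q-a^\top Ba .
$$

This proves the first item. The second holds because $x$ and each coordinate of $u$ have bounded densities, and $\|\Sigma^{1/2}a\|\ge1$.

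For the third item, let $\vartheta$ be the angle between $y=\Sigma^{1/2}a(w)$ and $y'=\Sigma^{1/2}a(w')$. With $\nu=\|y\|/\|y'\|$, we have $\|a(w)-\nu a(w')\|\le C\vartheta$. The last coordinate gives $|1-\nu|\le C\vartheta$, and hence $\ell\le C\vartheta$.

In the plane of $y$ and $y'$, place these vectors at angles $0$ and $\vartheta$. The projection of $u$ onto this plane has a uniform angle, independent of its length. With probability at least $c\vartheta$, its length is at least $c$ and its angle lies in $[-\frac\pi2+\frac\vartheta4,\,-\frac\pi2+\frac\vartheta2]$. On this event $\langle u,y\rangle\ge c\sin(\vartheta/4)\ge c\ell$ and $\langle u,y'\rangle\le0$. ∎

### D. Proof of Lemma 3

By increasing the constant in the lower bound on $n$, we make the error in Fact 2 any prescribed small multiple of $\varepsilon$.

The gradient $\nabla\varphi_z(w)$ consists of the first $d$ entries of $s^\star(s^\star Wa-z)$. It is bounded and Lipschitz on $\mathcal B$, uniformly in $z$. By Fact 2 and (9), $\|\nabla\varphi-m\nabla H\|$ is at most a small multiple of $\varepsilon$ on $\mathcal B$. On $\mathcal T$, (8) gives

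$$
\|\nabla H\|\ge c_0\|\nabla\tau\|\ge c\varepsilon,\qquad\|\nabla(H-\psi)\|\le C\varepsilon .
$$

The first item follows.

For bright, mixed and dark patches, $t_z(w)$ stays a constant distance from $\{0,1\}$. For shaping patches it stays a constant distance from $1$. Lemma 2 therefore shows that the second and third items hold for the probabilities under the mixture. The event in the second item is a union of two slabs, and that in the third is an intersection of two half-spaces. Fact 2 transfers both bounds to the sample, since $b\ge\varepsilon$ and $\ell\ge C\varepsilon$ absorb the error.

The fourth item follows from Hoeffding's inequality. All four hold together with probability tending to one. ∎

### E. Proof of Lemma 4

Consider one patch, and put $t=t_z(w)$ and $x=|s-s^\star|$. If $s>s^\star$, the choice $v=0$ in the definition of $g_S$ gives $Qx(x+|t|)$. If $s<s^\star$, the choice $v=1$ gives $Qx(x+|1-t|)$. Thus

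$$
g_S\ge c\,\mathbb E_n\big[x^2+x\,{\rm dist}(t,\{0,1\})\big].
$$

Let $b=\max\{\varepsilon,g_S^{1/3}\}$. The patches with ${\rm dist}(t,\{0,1\})>b$ contribute at most $Cg_S/b$ to $\Delta$. By Lemma 3 and the Cauchy–Schwarz inequality, the others contribute at most $C\sqrt{bg_S}$. Hence $\Delta\le C(g_S^{2/3}+\varepsilon^2)$, and (6) gives the first item.

For the second item, we may assume that $\ell=\|w-w'\|\ge C\varepsilon$. By Lemma 3, a fraction at least $c\ell$ of the patches have $s^\star(w)\ge c\ell$ and $s^\star(w')=0$. On each of them, $s\le2s'$ implies

$$
c\ell\le|s-s^\star(w)|+2|s'-s^\star(w')| .
$$

Squaring, averaging and applying (6) gives $c\ell^3\le e(w,s)+e(w',s')$. ∎

### F. Proof of Lemma 5

*Curvature.* The abundances $s$ are fixed during these updates, so we omit them from $\bar f$. The Hessian of (3) in $w$ is $\mathbb E_n[s^2]$ times the leading $d\times d$ block of $W$. The bright patches give $\mathbb E_n[s^2]\ge m/2-2\Delta\ge m/4$. Thus $\bar f$ is $\mu$-strongly convex in $w$, where $\mu=m/(4q)$.

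The normalized FPG parameter is

$$
\beta(s)=\hat\beta_A/L=\max\Big\{\delta_A/L,\ (\theta_F+1/q)\,\lambda_{\max}\big(\mathbb E_n[(1-s,s)(1-s,s)^\top]\big)\Big\}.
$$

It bounds the Hessian from above, and it is Lipschitz in $s$ for the norm $\mathbb E_n|\cdot|$. Since $s^\star$ is Lipschitz in $w$,

$$
|\beta(s)-\beta(s^0)|\le C(\rho+\Delta)\le\mu/4
$$

for small $\rho$ and $c_1$. We set $\kappa=\beta(s^0)-\mu/2$.

*Updates in $w$ alone.* We first analyze the three rules as if they acted only on $w$. For FPG and exact updates we impose no constraint on $w$, and for FW we use the cube $[-\frac12,\frac12]^d$.

An FPG step is $w^+=w_{\sf ex}-\nabla\bar f(w_{\sf ex})/\beta$. Subtracting the strong convexity bound at $w$ from the descent bound at $w^+$, both expanded about $w_{\sf ex}$, gives

$$
\bar f(w^+)+\tfrac\beta2\|w^+-w\|^2\le\bar f(w)+\tfrac{\beta-\mu}2\|w_{\sf ex}-w\|^2 .
$$

We have $\beta\ge\kappa+\mu/4$, $0\le\beta-\mu\le\kappa-\mu/4$ and $\alpha\le1$. Therefore

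$$
\mathcal E^+\le\mathcal E-\tfrac\mu8\big(\|w^+-w\|^2+\|w-w^-\|^2\big).
$$

Also, $\|\nabla\bar f(w)\|\le\beta\|w^+-w\|+2\beta\|w-w^-\|$. So the first step lowers $\mathcal E$ by at least $c\xi^2$, and later steps do not raise it.

For the first FW step, the numerator of the step-size ratio is at least $\xi/4$ and the denominator is at most $C$. Any FW step lowers $\bar f$ by at least $\gamma/2$ times the numerator. So again the first step gains at least $c\xi^2$, and later steps lose nothing. An exact update does at least as well.

In all three cases, every inner iterate $w'$ satisfies

$$
\tfrac\mu2\|w'-w\|^2-\xi\|w'-w\|\le\bar f(w')-\bar f(w)\le\tfrac\kappa2\xi^2 .
$$

Hence all inner iterates and extrapolated points lie within $C\xi$ of $w$. For small $c_1$ they lie in the interior of the cube.

*Agreement with the actual updates.* Evaluate (4) at $(w,s^\star(w))$. In $\nabla_{a_1}\bar f$, the dark patches contribute at least $\sigma_0/8$ to every entry. The bright patches contribute zero, and the others contribute at most $C(\lambda+\rho)$ in norm. Thus

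$$
\nabla_{a_1}\bar f\ge\tfrac{\sigma_0}{16}\mathbf 1 .
$$

Moreover, $s^\star(s^\star-t_z)$ vanishes except on bright patches, so

$$
\langle\nabla_{a_2}\bar f,a(w)\rangle=Q\,\mathbb E_n[s^\star(s^\star-t_z)]\le-\tfrac{m\sigma_0}4 .
$$

Now take any $(\tilde w,s)$ with $\|\tilde w-w\|\le C\xi$. The two gradients differ from those above by $\mathcal O(\xi+\Delta)$, and the first $d$ entries of $\nabla_{a_2}\bar f$ are $\mathcal O(\xi)$. For small $c_1$, every entry of $\nabla_{a_1}\bar f$ is therefore positive, and the last entry of $\nabla_{a_2}\bar f$ is negative.

Consequently, both the projection and the FW vertex keep $a_1=0$ and keep the last entry of $a_2$ equal to $1$. The actual FPG and FW updates thus coincide with those analyzed above.

For the exact update, the same signs show that the minimizer in $w$ satisfies the optimality conditions on all of $\mathcal A$. By convexity and strictness of the signs, every minimizer has the form $[0,a(\cdot)]$. Strong convexity in $w$ then makes it unique. ∎

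### G. Proof of Lemma 6

At a state, the gradient of $f$ with respect to a column of $S$ is $(0,\ Q(s-t_z))$. It is the same for all pixels in a patch, and the formula also holds for extrapolated $s$.

Since $\delta_S\le1/(2q)\le Q/2$, we have $\hat\beta_S=Q/2$. An FPG update therefore projects $(1-s_{\sf ex},\ 2t_z-s_{\sf ex})$ onto the unit simplex. The result is $(1-s^\star,s^\star)$.

This point also satisfies the optimality conditions of the exact update. It is the unique minimizer, because $a(w)$ has positive entries and hence $Fa(w)\ne0$.

An FW update has the form $s^+=(1-\gamma)s+\gamma v$, where $v\in\{0,1\}^n$ and

$$
\gamma=1\wedge\frac{g_S}{(Q+2\delta_S)\,\mathbb E_n(v-s)^2}.
$$

It lowers $\bar f$ by

$$
\gamma g_S-\tfrac12\gamma^2Q\,\mathbb E_n(v-s)^2\ge\tfrac12\gamma g_S .
$$

Both $g_S$ and the denominator are bounded, so $\gamma\ge cg_S$ and the decrease is at least $cg_S^2$. The other two rules return the minimizer and thus do at least as well.

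Finally, suppose that $\Delta\le m/16$. The mixed patches have $s^\star\in[\frac14,\frac34]$, so

$$
\mathbb E_n|v-s|\ge m/8-\Delta\ge m/16 .
$$

The denominator is then bounded below by a positive constant, and $\gamma\le Cg_S$. ∎
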